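\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dgr}{d_{\mathrm{Gr}}}
\newcommand{\dch}{d_{\mathrm{ch}}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bfseries Finite-sample eigenspace certificates with optimal radius
for inhomogeneous random graphs}
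\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract}\quad
Consider a graph with independent edges, row variances at most \(\bar v\)
and a population gap of at least \(\gamma\sqrt{\bar v}\) below the \(k\)th
eigenvalue. Gokavarapu et al.\ gave a confidence ball for the top-\(k\)
eigenspace with radius about \(2\sqrt{2\log(2n/\alpha)}/\gamma\). Under the
same hypotheses we give a finite-sample ball with numerical constants and
prove matching lower bounds. For fixed \(k\) and \(\bar v\gg\log n\), its
radius is \((1+o(1))/\gamma\) whenever \(\gamma\ge3\), and for \(k\ge2\) no
choice of centre improves the constant one. Thus the error of the spiked
Wigner model is the worst case over all variance profiles and all population
matrices, of any rank. The ball is informative for every \(\gamma>2\), whereas
no uniformly valid ball about the sample eigenspace is informative for
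\(\gamma<2\). For \(k=1\), and for every \(k\) in chordal distance, we find the
worst-case error at every \(\gamma>2\). It equals \(1/\gamma\) exactly when
\(\gamma\ge\sqrt{2+\sqrt5}\). In the block-model benchmark of Gokavarapu et
al., a subspace certificate is available at \(n=300\) instead of \(1{,}610\),
and a clustering certificate at \(n=1{,}600\) instead of \(58{,}508\).

\medskip
\noindent{\itshape Key words:} confidence regions; eigenspace perturbation;
block Jacobi matrix; minimax radius; spectral clustering.

\noindent{\bfseries AMS Subject Classifications:} 62G15; 60B20; 05C80; 15A42.

\section{Introduction}

A statistician who reports the leading eigenspace of a network would like to
attach an error bar to it. Suppose she is prepared to declare two numbers: an
upper bound \(\bar v\) on the variance of each degree, and a lower bound
\(\underline g\) on the population spectral gap. How small an error bar do
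these two numbers justify?

Put \(\gamma=\underline g/\sqrt{\bar v}\). The main theorem of
\citet[Theorem~3]{G26} combines matrix Bernstein with the Davis--Kahan
inequality. Its radius, before capping at one, exceeds
\(2\sqrt{2\log(2n/\alpha)}/\gamma\), and is about ten times the error seen in
their simulations. Part of this loss is the logarithm, which known norm bounds
remove. The rest comes from summarising the noise by its norm, since a random
perturbation rotates an eigenspace less than an adversarial one of the same
size.

We remove both losses without adding a hypothesis. The paper provides:
\begin{enumerate}
\item[(i)] a finite-sample ball that is asymptotically informative for
\(\gamma>2\) and has radius \((1+o(1))/\gamma\) for \(\gamma\ge3\)
(Theorem~\ref{thm:main} and Corollary~\ref{cor:limit});
\item[(ii)] graphs showing that the threshold and the radius are sharp, and
that our bound for \(k=1\) or for chordal distance is sharp at every
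\(\gamma>2\) (Theorem~\ref{thm:trees});
\item[(iii)] the lower bound \(1/\gamma\) for balls with an arbitrary centre,
when \(k\ge2\) (Theorem~\ref{thm:minimax}); and
\item[(iv)] a certificate computed from the graph alone
(Corollary~\ref{cor:obs}).
\end{enumerate}
The proof replaces the random matrix by a deterministic block Jacobi matrix,
and then solves an extremal problem over all such matrices.

\subsection{Relation to earlier work}

Four lines of work are relevant. First, the norm of the centred adjacency
matrix is at most \((2+o(1))\sqrt{\bar v}\) when \(\bar v\gg\log n\)
\citep{BvH16,LvHY18}. Inserted in the argument of \citet{G26}, this gives
\(4/\gamma\). The \(\sin2\Theta\) theorem of \citet{DK70} does better, but it
still needs \(\gamma>4\) and its radius exceeds \(2/\gamma\).

Second, several perturbation bounds exploit the randomness of the noise
\citep{OVW18,TV25}. The closest is that of \citet{LWW26}, who allow a general
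variance profile and identify the bias that it induces. They treat a low-rank
mean whose \(k\)th eigenvalue exceeds nine times the largest row standard
deviation, and their bound contains unspecified constants. Such results use
more information about the mean than its gap, and can be smaller for particular
models. They do not identify the worst case.

Third, in the spiked Wigner model with spike \(\gamma>1\), the sine of the
eigenvector error tends to \(1/\gamma\) \citep{BGN11}. \citet{BCSvH24} extend
this to a broad class of isotropic noise matrices with low-rank mean. For
Gaussian noise and an unstructured spike, the optimality of the leading
eigenvector is also known \citep{PWBM18,LM19}, and Theorem~\ref{thm:minimax}
is a graph version of that fact. The new point is that \(1/\gamma\) is an
\emph{upper} bound without isotropy, low rank or incoherence. This is not a
formal consequence of the isotropic case: it fails for
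\(2<\gamma<\sqrt{2+\sqrt5}\).

Fourth, comparison with a deterministic operator is the principle behind
intrinsic freeness \citep{BBvH23,BrvH24}. \citet{BKNPW26} derive matrix
concentration inequalities by writing a random matrix in terms of creation and
annihilation operators. Lemma~\ref{lem:degree} and the norm bound deduced from
it are an instance of that method. We use the representation to control
spectral projectors.

\section{Model, geometry and three explicit quantiles}

\subsection{Sampling model and distances}

The adjacency matrix \(A\) is symmetric with zero diagonal, and its entries
\(A_{ij}\), \(i<j\), are independent Bernoulli variables. Put \(P=\E A\) and
\(W=A-P\). Eigenvalues are listed in decreasing order, and
\[
g_k(M)=\lambda_k(M)-\lambda_{k+1}(M),\qquad
v(P)=\max_i\sum_jP_{ij}(1-P_{ij}).
\]
For \(1\le k<n\) and \(\bar v,\underline g>0\), define
\[
\mathcal P=\{P:\ v(P)\le\bar v,\ g_k(P)\ge\underline g\},\qquad
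\sigma=\sqrt{\bar v},\qquad \gamma=\underline g/\sigma .
\]
Let \(U_\star\) and \(\widehat U\) be orthonormal bases of top-\(k\)
eigenspaces of \(P\) and \(A\). We identify a basis with its span. If
\(\theta_1,\dots,\theta_k\) are the principal angles between \(U\) and \(V\),
the Grassmann and normalised chordal distances are given by
\begin{equation}\label{eq:dist}
\begin{split}
\dgr(U,V)^2&=\max_j\sin^2\theta_j=1-\lambda_{\min}(U^\top VV^\top U),\\
\dch(U,V)^2&=\frac1k\sum_j\sin^2\theta_j=1-\frac1k\tr(U^\top VV^\top U).
\end{split}
\end{equation}
Asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
k\text{ and }\alpha\text{ fixed},\qquad \bar v/\log n\to\infty .
\end{equation}
We first record the identity behind the double-angle theorems of \citet{DK70}.

\begin{lemma}[Principal pair]\label{lem:pair}
Let \(V\) be a top-\(k\) eigenspace of a symmetric matrix \(M\), and let
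\(\theta>0\) be its largest principal angle with a \(k\)-dimensional subspace
\(U\). There are unit vectors \(u\in U\), \(w\perp U\) and a number
\(\Gamma\ge g_k(M)\) such that
\[
\Gamma\cos2\theta=\ip u{Mu}-\ip w{Mw},\qquad \Gamma\sin2\theta=2\ip w{Mu}.
\]
\end{lemma}

\begin{proof}
Let \(u\in U\) and \(x\in V\) be principal vectors for \(\theta\), and put
\(c=\cos\theta\), \(s=\sin\theta\). The unit vectors \(w=(x-cu)/s\) and
\(y=(cx-u)/s\) are orthogonal to \(U\) and \(V\), respectively. We have
\(u=cx-sy\), \(w=sx+cy\) and \(\ip y{Mx}=0\). Take
\(\Gamma=\ip x{Mx}-\ip y{My}\).
\end{proof}

\subsection{Decomposition by polynomial degree}

Let \(e=\{i,j\}\) range over the pairs with \(p_e=P_{ij}\in(0,1)\). Write
\(s_e^2=p_e(1-p_e)\le1/4\), and let \(T_e\) be the adjacency matrix of the
single edge \(e\). Then \(W=\sum_e(A_e-p_e)T_e\). For any vector \(x\) and real
unit vectors \(u,u'\),
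\begin{equation}\label{eq:basic}
\sum_es_e^2\norm{T_ex}^2\le\bar v\norm x^2,\qquad
\sum_e\ip{u'}{T_eu}^2\le\tfrac12\norm{u'u^\top+uu'^\top}_F^2=1+\ip u{u'}^2 .
\end{equation}

Let \(\mathcal H\) be the finite-dimensional space of \(\R^n\)-valued functions
of \(A\), with inner product \(\E\ip xy\). The products
\(\chi_F=\prod_{e\in F}(A_e-p_e)/s_e\) are orthonormal, and each
\(x\in\mathcal H\) has an expansion \(\sum_Fx_F\chi_F\) with \(x_F\in\R^n\).
Let \(\mathcal H_\ell\) consist of the terms with \(|F|=\ell\).

\begin{lemma}[Raising and lowering]\label{lem:degree}
If \(v(P)\le\bar v\), multiplication by \(W\) acts on \(\mathcal H\) as
\(L+L^*+D\). Here \(L\) maps \(\mathcal H_\ell\) to \(\mathcal H_{\ell+1}\)
with norm at most \(\sqrt{\bar v+\ell/2}\), and \(D\) maps
\(\mathcal H_\ell\) to itself with norm at most \(\sqrt{2\ell}\).
\end{lemma}

\begin{proof}
Since \((A_e-p_e)\chi_e=s_e+(1-2p_e)\chi_e\), the decomposition holds with
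\[
(Lx)_F=\sum_{e\in F}s_eT_ex_{F\setminus e},\qquad
(Dx)_F=\sum_{e\in F}(1-2p_e)T_ex_F .
\]
The matrix multiplying \(x_F\) in the second formula has Frobenius norm at most
\(\sqrt{2|F|}\). For \(x\in\mathcal H_\ell\), expanding the square and using
\eqref{eq:basic} gives
\[
\norm{Lx}^2\le\bar v\norm x^2+\sum_{|F|=\ell-1}\
\sum_{\substack{e,f\notin F\\ e\ne f}}
s_es_f\ip{T_ex_{F\cup f}}{T_fx_{F\cup e}} .
\]
Fix \(F\). Put \(y_e=x_{F\cup e}\) for \(e\notin F\), and \(y_e=0\) for all
other pairs. A term vanishes unless \(e=\{i,j\}\) and \(f=\{i,l\}\) share a
vertex, and then the inner product is \(y_{il}(j)y_{ij}(l)\). The inner sum is
therefore at most
\(\frac14\sum_{i,j,l}y_{ij}(l)^2=\frac12\sum_e\norm{y_e}^2\). Summing over
\(F\) gives \(\ell\norm x^2/2\).
\end{proof}

\subsection{Quantiles with numerical constants}

Fix \(\alpha\in(0,1)\), put \(\delta=\alpha/4\), and define
\begin{equation}\label{eq:quant}
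\begin{gathered}
Q=\min_{j\in\{1,2,\dots\}}(n/\delta)^{1/(2j)}
 \bigl(\sqrt{4\bar v+2j}+\sqrt{2j}\bigr),\\
a=\sqrt{\frac{k+1}2\log\frac k\delta},\qquad
b=\sigma+\sqrt{\frac{k(k+2)}8}+\sqrt{2\log\frac1\delta}.
\end{gathered}
\end{equation}
We always have \(Q>2\sigma\). Under \eqref{eq:regime}, the choice
\(j=\lceil\sqrt{\bar v\log(n/\delta)}\rceil\) shows that
\(Q=(2+o(1))\sigma\), while \(a=o(\sigma)\) and \(b=(1+o(1))\sigma\).

\begin{lemma}[Blockwise quantiles]\label{lem:quant}
Let \(v(P)\le\bar v\), and let \(U\) be a fixed \(n\times k\) matrix with
orthonormal columns. Each of the following events has probability at least
\(1-\delta\):
\[
\norm W\le Q,\qquad \lambda_{\min}(U^\top WU)\ge-a,\qquad
\norm{(I-UU^\top)WU}\le b .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:degree} \(j\) times to each coordinate vector, regarded as
an element of \(\mathcal H_0\). The degree never exceeds \(j\), so
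\(\E\tr W^{2j}\le n(\sqrt{4\bar v+2j}+\sqrt{2j})^{2j}\). Markov's inequality
gives the first claim.

Put \(M_e=U^\top T_eU\). Summing the second inequality in \eqref{eq:basic} over
the columns \(u'\) of \(U\) gives \(\sum_eM_e^2\preceq(k+1)I\). Hoeffding's
lemma, applied in an eigenbasis of \(M_e\), gives
\(\E\exp\{-t(A_e-p_e)M_e\}\preceq\exp(t^2M_e^2/8)\). By the matrix Laplace
transform bound \citep[Corollary~3.7]{T12}, the second event fails with
probability at most \(k\inf_{t>0}\exp\{-ta+t^2(k+1)/8\}=\delta\).

For the third claim write \(\xi_e=A_e-p_e\) and \(\Pi=UU^\top\). The variables
\(\xi_e^2-s_e^2\) and \(\xi_e\xi_f\), for unordered pairs \(e\ne f\), are
orthogonal, and \(\operatorname{Var}(\xi_e^2)\le s_e^2\). Using
\(0\preceq U^\top T_e^2U\preceq I\), we obtain
\begin{align*}
\E\norm{U^\top(W^2-\E W^2)U}_F^2
&\le\sum_es_e^2\tr(U^\top T_e^2U)
 +2\sum_{e\ne f}s_e^2s_f^2\norm{U^\top T_eT_fU}_F^2\\
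&\le k\bar v+2\sum_{i,l}\Pi_{ii}\Pi_{ll}\sum_js_{ij}^2s_{jl}^2
 \le(k+k^2/2)\bar v .
\end{align*}
Hence \(\E\norm{WU}^2\le\bar v+\sigma\sqrt{k(k+2)/2}\), and so
\(\E\norm{WU}\le\sigma+\sqrt{k(k+2)/8}\). By \eqref{eq:basic},
\(\norm{(I-\Pi)WU}\) is a convex \(1\)-Lipschitz function of \((A_e)\). Such a
function of independent \([0,1]\)-valued variables exceeds its mean by \(t\)
with probability at most \(\ee^{-t^2/2}\) \citep[Theorem~6.10]{BLM13}.
\end{proof}

\section{Sharp eigenspace certificates}

\subsection{A deterministic extremal problem}

For \(\gamma>2\), let \(y_0>1\) solve \(y_0+1/y_0=\gamma\), and define
\begin{equation}\label{eq:rho}
C_\gamma(y)=\frac{y^4-1}{\gamma y(3y^2-2\gamma y+1)},\qquad
\rho(\gamma)=\Bigl\{1-\min_{y_0\le y\le\gamma}C_\gamma(y)\Bigr\}^{1/2}.
\end{equation}
On this interval \(3y^2-2\gamma y+1\ge y^2-1>0\), and \(C_\gamma(y_0)=1\).

\begin{lemma}[The radius function]\label{lem:rho}
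We have \(\rho(\gamma)\ge1/\gamma\), with equality if and only if
\(\gamma\ge\sqrt{2+\sqrt5}\approx2.058\).
\end{lemma}

\begin{proof}
With \(\psi(y)=\gamma(y+1/y)+y^{-2}+3-2\gamma^2\), expansion gives
\[
C_\gamma(y)-(1-\gamma^{-2})
=\frac{y(y-\gamma)\psi(y)}{\gamma^2(3y^2-2\gamma y+1)} .
\]
This vanishes at \(y=\gamma\), and it is nonnegative on \([y_0,\gamma]\) exactly
when \(\psi\le0\) there. The function \(\psi\) is convex and
\(\psi(y_0)=3+y_0^{-2}-\gamma^2<0\). The condition is therefore
\(\psi(\gamma)=4+\gamma^{-2}-\gamma^2\le0\).
\end{proof}

Set
\[
\rho_k(\gamma)=
\begin{cases}
\rho(\gamma),&k=1\text{ or }\gamma\ge3,\\
\sin\bigl(\tfrac12\arcsin(2/\gamma)\bigr),&k\ge2\text{ and }2<\gamma<3.
\end{cases}
\]
Consider a finite-dimensional Euclidean space
\(\K=\K_0\oplus\K_1\oplus\cdots\) and a \(k\)-dimensional subspace
\(U\subseteq\K_0\). Call \(J=B+S+S^*\) \emph{\(\gamma\)-admissible} if
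\begin{enumerate}
\item[(a)] \(\norm S\le1\) and \(S\K_\ell\subseteq\K_{\ell+1}\) for all \(\ell\);
\item[(b)] \(B\) is symmetric, preserves \(U\) and every \(\K_\ell\), and
satisfies \(B\succeq\gamma I\) on \(U\) and \(B\preceq0\) on \(U^\perp\).
\end{enumerate}
The Rayleigh quotient of \(J\) is at least \(\gamma\) on \(U\) and at most
\(2\) on \(U^\perp\). So \(k\) eigenvalues are at least \(\gamma\), and the
others are at most \(2\). Let \(V_J\) be the top-\(k\) eigenspace.

\begin{proposition}[Rotation of a block Jacobi matrix]\label{prop:jacobi}
If \(\gamma>2\) and \(J\) is \(\gamma\)-admissible, then
\(\dch(U,V_J)\le\rho(\gamma)\) and \(\dgr(U,V_J)\le\rho_k(\gamma)\).
\end{proposition}

The proof is in Appendix~\ref{app:jacobi}. The chordal bound follows from an
estimate for one eigenvector at a time. The Grassmann bound must also control
combinations of eigenvectors with different eigenvalues. For this we construct
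a quadratic form that is monotone along the flow generated by \(J\).

\subsection{Transfer to the random graph}

Assume that
\begin{equation}\label{eq:omega}
\omega:=\underline g-Q-a>0,\qquad\text{and put}\qquad
\eta=\frac{14\{6k+\log(1/\delta)\}}{\omega}\Bigl(1+\frac\sigma\omega\Bigr)^2 .
\end{equation}
This forces \(\gamma>2\). Let \(h\) be the distribution function of \(Q\) plus
a sum of four independent uniform variables on \([0,\omega/4]\). Thus \(h=0\)
on \((-\infty,Q]\) and \(h=1\) on \([\underline g-a,\infty)\). Write
\(\widetilde A=A-\lambda_{k+1}(P)I\).

\begin{proposition}[Projector comparison]\label{prop:transfer}
Let \(P\in\mathcal P\) and \(\omega>0\). There is a nonrandom
\(\gamma\)-admissible \(J\), with \(\K_0=\R^n\) and \(U=U_\star\), such that with
probability at least \(1-\delta\),
\[
\norm{U_\star^\top h(\widetilde A)U_\star-U_\star^\top V_JV_J^\top U_\star}\le\eta .
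\]
\end{proposition}

The proof is in Appendix~\ref{app:transfer}.

\subsection{Certificate under declared envelopes}

\begin{theorem}[Sharp Grassmann confidence ball]\label{thm:main}
Assume \(v(P)\le\bar v\) and \(g_k(P)\ge\underline g\). Define \(b,\omega,\eta\)
by \eqref{eq:quant} and \eqref{eq:omega}, and suppose that \(\omega>0\). Let
\begin{equation}\label{eq:radius}
r_0=\sin\Bigl(\frac12\arctan\frac{2b}\omega\Bigr),\qquad
r=\min\Bigl\{r_0,\ \sqrt{\rho_k(\gamma)^2+\eta}\Bigr\}.
\end{equation}
Then \(r<1/\sqrt2\), and with probability at least \(1-\alpha\),
\[
\dgr(U_\star,\widehat U)\le r\qquad\text{and}\qquad
\dch(U_\star,\widehat U)^2\le\rho(\gamma)^2+\eta .
\]
\end{theorem}

\begin{proof}
Intersect the three events of Lemma~\ref{lem:quant}, for \(U=U_\star\), with
the event of Proposition~\ref{prop:transfer}. The intersection has probability
at least \(1-\alpha\). On it, the Rayleigh quotient of \(\widetilde A\) is at
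least \(\underline g-a\) on \(U_\star\) and at most \(Q\) on \(U_\star^\perp\).
If the largest principal angle \(\theta\) is positive, Lemma~\ref{lem:pair}
gives \(\Gamma\cos2\theta\ge\omega\) and \(\Gamma\sin2\theta\le2b\). Hence
\(\sin\theta\le r_0<1/\sqrt2\).

By the min--max principle, \(\lambda_k(\widetilde A)\ge\underline g-a\) and
\(\lambda_{k+1}(\widetilde A)\le Q\). Therefore
\(h(\widetilde A)=\widehat U\widehat U^\top\). By \eqref{eq:dist} and
Proposition~\ref{prop:transfer}, each squared distance from \(U_\star\) to
\(\widehat U\) is within \(\eta\) of the same squared distance from \(U_\star\)
to \(V_J\). Now apply Proposition~\ref{prop:jacobi}.
\end{proof}

When \(\omega\le0\), the theorem issues no certificate.

\begin{corollary}[Limiting radius]\label{cor:limit}
Assume \eqref{eq:regime}. For fixed \(\gamma>2\), eventually \(\omega>0\), and
\(\eta\to0\). Moreover, \(r\le(1+o(1))\sqrt{\bar v}/\underline g\) uniformly over
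\(\gamma\ge3\).
\end{corollary}

\begin{proof}
We have \(\omega=(\gamma-2-o(1))\sigma\), which gives the first claim and shows
that \(\eta\to0\) uniformly over \(\gamma\ge3\). For the second, pass to a
subsequence. If \(\gamma\) is bounded, use \(r^2\le\gamma^{-2}+\eta\). If
\(\gamma\to\infty\), use \(r_0\le b/\omega=(1+o(1))/\gamma\).
\end{proof}

\subsection{Certificate from the graph alone}

Let \(d_{\max}(A)\) be the largest observed degree, and put
\[
\bar d=\Bigl(\sqrt{\tfrac12\log(n/\delta)}
+\sqrt{d_{\max}(A)+\tfrac12\log(n/\delta)}\Bigr)^2 .
\]
By \citet[Lemma~4]{G26}, \(v(P)\le\bar d\) with probability at least
\(1-\delta\).

\begin{corollary}[Observable radius]\label{cor:obs}
Compute \(Q\) and \(b\) with \(\bar d\) in place of \(\bar v\). Put
\[
r_{\rm obs}=\sin\Bigl(\frac12\arcsin\frac{2b}{g_k(A)}\Bigr)
\quad\text{if }g_k(A)^2>(Q+a)^2+4b^2,
\]
and \(r_{\rm obs}=1\) otherwise. For every \(P\) and every fixed top-\(k\)
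eigenspace \(U_\star\) of \(P\), we have
\(\PP\{\dgr(U_\star,\widehat U)\le r_{\rm obs}\}\ge1-\alpha\).
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:quant} with \(\bar v=v(P)\), and note that \(Q\) and \(b\)
increase with \(\bar v\). With probability at least \(1-\alpha\), either
\(\theta=0\), or Lemma~\ref{lem:pair} gives \(\Gamma\ge g_k(A)\) with
\(\Gamma\sin2\theta\le2b\) and \(\Gamma\cos2\theta\ge-(Q+a)\). If
\(\theta\ge\pi/4\), these imply \(g_k(A)^2\le(Q+a)^2+4b^2\), so
\(r_{\rm obs}=1\). If \(\theta<\pi/4\), the bound on \(\sin2\theta\) gives the
claim.
\end{proof}

Asymptotically this needs an observed gap above \(\sqrt{8\bar d}\), and the
radius is about \(\sqrt{\bar d}/g_k(A)\) for large gaps. The observable ball of
\citet[Corollary~5]{G26} needs a gap above \(\sqrt{32\bar d\log n}\).

\section{Operating envelope in the two-block benchmark}

The benchmark of \citet{G26} has two equal blocks, edge probabilities \(0.30\)
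within and \(0.10\) between blocks, \(k=2\) and \(\alpha=0.05\). Here
\(\bar v=0.15n-0.21\), \(\underline g=0.1n\) and \(a<2.76\).
Table~\ref{tab:env} evaluates \eqref{eq:radius}. At these sizes the minimum is
attained by \(r_0\).

\begin{table}[ht]
\centering
\caption{Certified radii. The entries \(Q,b,r\) are upper bounds obtained with
the stated \(j\) in \eqref{eq:quant}. The last column is the simulated mean
error reported by \citet{G26}.}
\label{tab:env}
\smallskip
\begin{tabular}{rrrrcccc}
\toprule
\(n\)&\(j\)&\(Q\)&\(b\)&Earlier raw radius&\(r\)&\(1/\gamma\)&Mean error\\
\midrule
300&22&27.13&10.66&2.351&0.706&0.223&--\\
500&27&31.81&12.61&1.804&0.489&0.173&0.172\\
1000&35&40.23&16.20&1.268&0.256&0.122&0.122\\
1600&42&47.70&19.45&1.003&0.170&0.097&--\\
2000&46&51.86&21.28&0.898&0.142&0.087&0.086\\
\bottomrule
\end{tabular}
\end{table}

The earlier ball first becomes informative at \(n=1{,}610\), and ours is
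informative at \(n=300\). The clustering theorem of
\citet[Theorem~7]{G26} uses the ball only through its coverage event, so it
applies with our radius. For exact \(k\)-means in this model, it gives a proper
Hamming ball when \(r^2<1/32\). This holds at \(n=1{,}600\), compared with
\(n=58{,}508\) for the earlier radius.

\section{Why the radius cannot be reduced}

\subsection{Balls about the sample eigenspace}

\begin{theorem}[Extremal graphs]\label{thm:trees}
Fix \(k\ge1\) and \(\gamma>0\) with \(\gamma\ne2\). There is a sequence of models
\(P\in\mathcal P\) satisfying \eqref{eq:regime} along which the sines of all
\(k\) principal angles between \(U_\star\) and \(\widehat U\) converge in
probability. The limit is \(\rho(\gamma)\) if \(\gamma>2\), and \(1\) if
\(\gamma<2\).
\end{theorem}

\begin{proof}
Let \(\bar v\to\infty\) through the integers. We use a clique of size
\(N=\lceil\gamma\sigma\rceil+3\), whose edges have probability one, and
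complete \(\bar v^2\)-ary trees of depth \(H=\lceil\log\bar v\rceil\), whose
edges have probability \(\bar v/(\bar v^2+1)\). The trees are mutually
disjoint, and each meets the clique at most in its root. The graph consists of
\(k\) disjoint copies of one such configuration, specified below. Then
\(v(P)\le\bar v\) and \(\log n=O(\log^2\bar v)\).

The tree edges contribute a matrix of norm at most \(2\) to \(P\). Hence
\(\lambda_k(P)\ge N-1\) and \(\lambda_{k+1}(P)\le2\), so \(P\in\mathcal P\).
Within one copy, the leading eigenvector of \(P\) is \(u_0+o(1)\), where
\(u_0\) is the normalised indicator of the clique.

By Chernoff's inequality and a union bound, with probability tending to one,
all non-leaf tree vertices are joined to \((1+o(1))\bar v\) of their children.
Let \(S\) send the coordinate vector of each such vertex to the normalised
indicator of those children, and all other coordinate vectors to zero. Then
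\(S\) is a partial isometry, and within one copy
\begin{equation}\label{eq:tree}
A/\sigma=\gamma u_0u_0^\top+S+S^\top+o(1)\quad\text{in operator norm}.
\end{equation}

For \(\gamma<2\), take one tree, disjoint from the clique. If \(f\) is the
indicator of its root, the Rayleigh quotient of \(A/\sigma\) at
\(\sum_{\ell\le H}S^\ell f\) tends to \(2\). The \(k\) trees thus supply \(k\)
eigenvalues above \(N-1\). So \(\widehat U\) is supported on the trees, while
\(U_\star\) is supported on the cliques.

For \(\gamma>2\), let \(y\in(y_0,\gamma]\) attain the minimum in
\eqref{eq:rho}. Put \(z=y+1/y\) and \(\tau=zy(\gamma-y)/\gamma\). Then
\(1-\tau=y^2(z-\gamma)/\gamma>0\), and substitution gives
\begin{equation}\label{eq:ident}
\gamma\Bigl(\frac\tau z+\frac{1-\tau}y\Bigr)=1,\qquad
\gamma^2\Bigl(\frac\tau{z^2}+\frac{1-\tau}{y^2-1}\Bigr)=\frac1{C_\gamma(y)} .
\end{equation}
Root a tree at each of \(\lceil(1-\tau)N\rceil\) clique vertices. Let \(f\) and
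\(f'\) be the normalised indicators of the roots and of the other clique
vertices, with \(f'=0\) if \(\tau=0\). Then
\(u_0=\sqrt{1-\tau}f+\sqrt\tau f'+o(1)\). Set
\[
x=\frac{\gamma\sqrt\tau}zf'+\gamma\sqrt{1-\tau}\sum_{\ell=0}^Hy^{-\ell-1}S^\ell f .
\]
By \eqref{eq:tree} and \eqref{eq:ident}, \(\ip{u_0}x\to1\),
\(\norm x^2\to1/C_\gamma(y)\) and \((A/\sigma-z)x\to0\). The second eigenvalue
of \eqref{eq:tree} is at most \(2+o(1)\), and \(z>2\). So the leading
eigenvector of each copy is \(x/\norm x+o(1)\), and these \(k\) vectors span
\(\widehat U\). Each squared cosine tends to
\(C_\gamma(y)=1-\rho(\gamma)^2\).
\end{proof}

\subsection{Balls with an arbitrary centre}

\begin{theorem}[Minimax radius]\label{thm:minimax}
Fix \(k\ge2\), \(\gamma>2\) and \(0<r<1/\gamma\). Let \(n=(k-1)N\) and
\(\bar v=N/4\). As \(N\to\infty\),
\[
\sup_{\widehat V}\ \inf_{P\in\mathcal P}\
\PP_P\{\dgr(U_\star,\widehat V)\le r\}\longrightarrow0,
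\]
where the supremum is over all \(k\)-dimensional subspace estimators
\(\widehat V(A)\).
\end{theorem}

Appendix~\ref{app:minimax} proves this with a prior whose posterior is exactly
a Bingham distribution.

\section{Discussion}

Table~\ref{tab:sum} combines Theorems~\ref{thm:main} and~\ref{thm:trees}. The
worst-case error is discontinuous at \(\gamma=2\): for \(k=1\) it drops from
\(1\) to about \(0.5015\). The threshold is twice that of the spiked Wigner
model, because the noise may sit in a part of the graph that carries no signal.
Just above the threshold, the extremal graph exposes only some of its signal
vertices to noise, which is why \(\rho(\gamma)\) exceeds \(1/\gamma\) there.

\begin{table}[ht]
\centering
\caption{Worst limiting error of \(\widehat U\) over sequences in
\(\mathcal P\) satisfying \eqref{eq:regime}.}
\label{tab:sum}
\smallskip
\begin{tabular}{lccc}
\toprule
Distance&\(\gamma<2\)&\(2<\gamma<3\)&\(\gamma\ge3\)\\
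\midrule
\(\dch\) for all \(k\), and \(\dgr\) for \(k=1\)&\(1\)&\(\rho(\gamma)\)&\(1/\gamma\)\\
\(\dgr\) for \(k\ge2\)&\(1\)&in \([\rho(\gamma),\rho_k(\gamma)]\)&\(1/\gamma\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

One entry of Table~\ref{tab:sum} is not determined. For \(k\ge2\) and
\(2<\gamma<3\), our Grassmann bounds differ by a factor of at most \(\sqrt2\).
We also do not treat \(\gamma=2\). The obstruction below \(\gamma=2\) concerns
balls about \(\widehat U\) whose radius is fixed by the envelopes, and another
centre might do better there.

The constant in \(\eta\) is large, so the second term of \eqref{eq:radius}
takes effect only for very large graphs. We do not claim that our radius is
smaller than the earlier one at every finite parameter value, in particular
when \(k\) is large. The observable radius is not claimed to be optimal.

\section{Conclusion}

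For \(\gamma\ge3\), a variance bound and a gap bound certify the leading
eigenspace to within \((1+o(1))\sqrt{\bar v}/\underline g\), and the constant
one is best possible. No assumption on rank, coherence or homogeneity is
needed, and the radius comes with a finite-sample coverage guarantee.

\appendix

\section{Proof details for the block Jacobi bound}\label{app:jacobi}

For \(x\in\K\), write \(x=x_U+x_\circ+\sum_{\ell\ge1}x_\ell\), where
\(x_U\in U\), \(x_\circ\in\K_0\ominus U\) and \(x_\ell\in\K_\ell\).

\subsection{A single eigenvector}

Let \(Jx=zx\) with \(x\ne0\) and \(z\ge\gamma\), and let \(\theta\) be the angle
between \(x\) and \(U\). We show that \(\sin\theta\le\rho(\gamma)\). Averaging
over an eigenbasis of \(V_J\) then proves the chordal bound, and also the
Grassmann bound for \(k=1\).

Write \(z=y+1/y\) with \(y>1\), and put \(t_\ell=\norm{x_\ell}\). For
\(\ell\ge2\), the eigenvalue equation gives
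\(zt_\ell\le t_{\ell-1}+t_{\ell+1}\). Since \(t_\ell=0\) for large \(\ell\),
backward induction yields
\begin{equation}\label{eq:decay}
t_{\ell+1}\le t_\ell/y\qquad(\ell\ge1).
\end{equation}
Let \(f=(S^*x_1)_\circ\) and \(c=\ip{S^*x_1}{x_U}\). From
\((z-B)x_\circ=f\) we get \(\norm{x_\circ}\le\norm f/z\). Pairing the eigenvalue
equation with \(x_1\) and using \eqref{eq:decay} gives
\begin{equation}\label{eq:levelone}
yt_1^2\le c+\norm f^2/z .
\end{equation}
If \(t_1=0\), then \(x\in U\). Otherwise \(c>0\), because \(\norm f\le t_1\), and
we may scale \(x\) so that \(\norm{x_U}=1\). Define \(\tau\in[0,1)\) by
\(c^2=(1-\tau)t_1^2\). Since \(\norm{S^*x_1}\le t_1\), we have
\(\norm f^2\le\tau t_1^2\). Pairing the eigenvalue equation with \(x_U\), and
using \eqref{eq:levelone} and \eqref{eq:decay}, we obtain
\[
z\ge\gamma+c,\qquad c\le\frac{1-\tau}{y-\tau/z},\qquad
\tan^2\theta\le\frac{c^2}{1-\tau}\Bigl(\frac\tau{z^2}+\frac{y^2}{y^2-1}\Bigr).
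\]
Regard these as scalar constraints with \(c\) fixed. Decreasing \(z\) to
\(\gamma+c\), with \(y\) following, preserves the second inequality and
increases the last bound. Next increase \(\tau\) until the second inequality is
an equality, which again increases the last bound. The two equalities give
\[
\tau=zy(\gamma-y)/\gamma,\qquad 1-\tau=cy^2/\gamma .
\]
In particular \(y_0<y\le\gamma\), and
\[
1+\tan^2\theta\le1+\Bigl(y+\frac1y-\gamma\Bigr)
\Bigl(\frac{\gamma-y}{y^2+1}+\frac\gamma{y^2-1}\Bigr)=\frac1{C_\gamma(y)} .
\]
Thus \(\sin\theta\le\rho(\gamma)\).

\subsection{The largest angle when the gap exceeds two}

Let \(\theta>0\) be the largest principal angle, and apply
Lemma~\ref{lem:pair} to \(J\). Since \(\Gamma\cos2\theta\ge\gamma-2\), we have
\(\theta<\pi/4\). Also \(\ip u{Ju}\ge\gamma\), \(\ip w{Jw}\le2\ip w{Sw}\) and
\(\ip w{Ju}=\ip w{Su}\). Eliminating \(\Gamma\) gives
\[
\gamma\sin2\theta\le2\ip w{S(u\cos2\theta+w\sin2\theta)}\le2 .
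\]
This is the required bound for \(k\ge2\) and \(2<\gamma<3\).

\subsection{The largest angle when the gap is at least three}

Put \(m=1/\gamma\le1/3\). We first construct time-dependent weights. They come
from the transition probabilities of a single-server queue with arrival rate
\(m^2\) and service rate one, but we verify their properties directly.

Let \(G\) be the adjacency operator of the path \(\{1,2,\dots\}\), so that
\(\norm G=2\). For \(t\ge0\) and \(\ell\ge1\), define
\[
d_\ell(t)=m^{1-\ell}\ee^{-(1+m^2)t}(\ee^{mtG})_{\ell1},\qquad
q_0(t)=-m^2\int_t^\infty d_1(s)\,ds,\qquad
q_\ell=q_0+\sum_{j=1}^\ell d_j .
\]
Then \(0\le d_\ell\le m^{1-\ell}\ee^{-(1-m)^2t}\), so each \(q_\ell\) is
\(O(\ee^{-(1-m)^2t})\). With \(d_0=0\), we have
\(\dot d_\ell=m^2d_{\ell+1}-(1+m^2)d_\ell+d_{\ell-1}\), and hence
\(\dot q_\ell=m^2d_{\ell+1}-d_\ell\) for \(\ell\ge0\). In terms of
\(c_\ell=q_\ell+q_{\ell+1}\), this reads
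\begin{equation}\label{eq:ode}
\dot q_0+2m^2q_0=m^2c_0,\qquad
\dot q_\ell+2(1+m^2)q_\ell=m^2c_\ell+c_{\ell-1}\quad(\ell\ge1).
\end{equation}
The operator \(1+m^2-mG\) maps \((1,m,m^2,\dots)\) to \((1,0,0,\dots)\).
Therefore \(\int_0^\infty d_1=1\), and
\begin{equation}\label{eq:init}
q_0(0)=-m^2,\qquad q_\ell(0)=1-m^2\quad(\ell\ge1).
\end{equation}
By the spectral theorem, \(d_1(t+s)\le\ee^{-(1-m)^2s}d_1(t)\). Thus
\(-q_0\le m^2(1-m)^{-2}d_1\le d_1/4\), which gives \(q_1\ge-3q_0\).
Consequently
\begin{equation}\label{eq:sign}
q_0\le0\le q_1\le q_2\le\cdots,\qquad c_0\ge\tfrac23q_1\ge2mq_1 .
\end{equation}

Now take \(x(0)\in V_J\), let \(x(t)=\exp\{t(1+m^2-mJ)\}x(0)\), and set
\[
\Phi(t)=q_0\norm{x_U}^2+q_1\norm{x_\circ}^2+\sum_{\ell\ge1}q_\ell\norm{x_\ell}^2 .
\]
The sum is finite. Since \(mJ\succeq I\) on \(V_J\), we have
\(\norm{x(t)}^2\le\ee^{2m^2t}\norm{x(0)}^2\). As \(2m^2<(1-m)^2\), it follows
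that \(\Phi(t)\to0\).

Differentiate \(\Phi\). By \eqref{eq:sign} and condition (b), the terms
containing \(B\) contribute at least \(-2q_0\norm{x_U}^2\). With
\eqref{eq:ode}, this gives
\begin{align*}
\dot\Phi\ge{}&m^2c_0\norm{x_U}^2+(c_0+m^2c_1)\norm{x_\circ}^2+c_0\norm{x_1}^2
 -2m\ip{S(c_0x_U+2q_1x_\circ)}{x_1}\\
&+\sum_{\ell\ge1}c_\ell\bigl(m^2\norm{x_\ell}^2+\norm{x_{\ell+1}}^2
 -2m\ip{Sx_\ell}{x_{\ell+1}}\bigr).
\end{align*}
Each term in the second line is nonnegative because \(\norm S\le1\). The first
line is also nonnegative, because \(x_U\perp x_\circ\) and \eqref{eq:sign} give
\[
m\norm{c_0x_U+2q_1x_\circ}\le c_0\bigl(m^2\norm{x_U}^2+\norm{x_\circ}^2\bigr)^{1/2}.
\]
Hence \(\Phi(0)\le0\). By \eqref{eq:init}, this says that
\(\norm{x-x_U}\le m\norm x\) for every \(x\in V_J\). So
\(\dgr(U,V_J)\le1/\gamma\), which completes the proof of
Proposition~\ref{prop:jacobi}.\hfill\(\square\)

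\section{Proof details for the projector comparison}\label{app:transfer}

\subsection{The comparison operator}

Let \(\mathsf N\) act on \(\mathcal H_\ell\) as multiplication by \(\ell\). By
Lemma~\ref{lem:degree}, \(S_0=L(\bar v+\mathsf N/2)^{-1/2}\) is a contraction
that raises the degree by one. Since
\(\sqrt{\bar v+\ell/2}-\sigma\le\sqrt{\ell/2}\), multiplication by \(W\) equals
\begin{equation}\label{eq:rem}
\sigma(S_0+S_0^*)+\mathsf R,\qquad\text{where}\quad
\norm{\mathsf Rx}\le\sqrt8\,\norm{\mathsf N^{1/2}x}.
\end{equation}
Let \(\K_0=\mathcal H_0=\R^n\). For \(\ell\ge1\), let \(\K_\ell\) consist of the
elements of \(\mathcal H_\ell\) with values in \(U_\star^\perp\). The orthogonal
projection \(\mathsf K\) onto \(\K=\bigoplus_\ell\K_\ell\) satisfies
\((I-\mathsf K)x=U_\star U_\star^\top(x-\E x)\), and it commutes with
multiplication by \(P\). On \(\K\), set
\[
B=\{P-\lambda_{k+1}(P)I\}/\sigma,\qquad S=\mathsf KS_0\mathsf K,\qquad J=B+S+S^* .
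\]
Then \(J\) is \(\gamma\)-admissible, and \(h(\sigma J)=V_JV_J^\top\) because
\(Q>2\sigma\). Below we complexify all spaces.

\subsection{Sensitivity to one edge}

For a function \(f\) of \(A\), let \(\nabla_ef\) be its change when \(A_e\) is
flipped, and put \(\mathcal D(f)=(\sum_es_e^2\norm{\nabla_ef}^2)^{1/2}\).
Expansion in the basis \(\chi_F\) gives
\begin{equation}\label{eq:poinc}
\E\norm{f-\E f}^2\le\norm{\mathsf N^{1/2}f}^2=\E\,\mathcal D(f)^2 .
\end{equation}
Fix real unit vectors \(u,u'\), and let \(x(t)=\ee^{\ii t\widetilde A}u\). For
every realisation of \(A\), we claim that
\begin{equation}\label{eq:sens}
\norm{\nabla_ex(t)}\le|t|,\qquad \mathcal D(x(t))\le\sigma|t|,\qquad
\mathcal D(u'^\top x(t))\le\frac{|t|}{\sqrt2}+\frac{\sigma t^2}2 .
\end{equation}
By conjugation we may take \(t\ge0\). Flipping \(A_e\) adds \(\pm T_e\), so
Duhamel's formula gives \(\norm{\nabla_ex(t)}\le\int_0^t\norm{T_ex(s)}\,ds\).
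The first bound follows at once, and the second follows from Minkowski's
inequality and \eqref{eq:basic}. A second use of Duhamel's formula gives
\[
|\nabla_e\,u'^\top x(t)|\le
\int_0^t\bigl|u'^\top\ee^{\ii(t-s)\widetilde A}T_ex(s)\bigr|\,ds
+\int_0^t(t-s)\norm{T_ex(s)}\,ds .
\]
For complex unit vectors \(y,y'\) we have
\(\sum_es_e^2|y'^\top T_ey|^2\le\frac14\sum_{i<j}|y'_iy_j+y'_jy_i|^2\le\frac12\).
Minkowski's inequality now gives the third bound.

\subsection{The mean}

Take a unit vector \(u\in U_\star\), and regard \(x(t)\) as an element of
\(\mathcal H\). By \eqref{eq:poinc} and \eqref{eq:sens},
\[
\norm{\mathsf N^{1/2}x(t)}\le\sigma|t|,\qquad
\norm{(I-\mathsf K)x(t)}\le\sqrt k\,\bigl(|t|/\sqrt2+\sigma t^2/2\bigr).
\]
By \eqref{eq:rem},
\[
\mathsf K\widetilde Ax-\sigma J\mathsf Kx
=\mathsf K\mathsf Rx+\sigma\mathsf K(S_0+S_0^*)(I-\mathsf K)x .
\]
At \(x=x(t)\), this has norm at most
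\(\sqrt k\,(3\sqrt2\,\sigma|t|+\sigma^2t^2)\). Compare \(\mathsf Kx(t)\) with
\(\ee^{\ii t\sigma J}u\) by Duhamel's formula, and pair with the constant
function \(u\). The result is
\begin{equation}\label{eq:char}
\bigl|\E\,u^\top\ee^{\ii t\widetilde A}u-\ip u{\ee^{\ii t\sigma J}u}\bigr|
\le\sqrt k\Bigl(\frac{3\sigma t^2}{\sqrt2}+\frac{\sigma^2|t|^3}3\Bigr).
\end{equation}
Fourier inversion of the density \(h'\) gives
\begin{equation}\label{eq:fourier}
h(\lambda)=\int_\R\frac{\ee^{\ii t\lambda}-1}{\ii t}\,\nu(t)\,dt,\qquad
|\nu(t)|=\frac1{2\pi}\Bigl(\frac{\sin(\omega t/8)}{\omega t/8}\Bigr)^4 .
\end{equation}
The moments \(\mu_j=\int|t|^j|\nu(t)|\,dt\) satisfy \(\mu_0=8/(3\omega)\),
\(\mu_2=128/\omega^3\) and \(\mu_1\le\sqrt{\mu_0\mu_2}\le18.5/\omega^2\). Put
\(f_u=u^\top h(\widetilde A)u\) and \(\kappa=\sigma/\omega\). From
\eqref{eq:char} and \eqref{eq:fourier},
\begin{equation}\label{eq:bias}
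|\E f_u-\ip u{h(\sigma J)u}|
\le\sqrt k\Bigl(\frac{3\sigma\mu_1}{\sqrt2}+\frac{\sigma^2\mu_2}3\Bigr)
\le\frac{43\sqrt k\,\kappa(1+\kappa)}\omega .
\end{equation}

\subsection{The fluctuation}

By \eqref{eq:sens} and \eqref{eq:fourier}, \(|\nabla_ef_u|\le\mu_0\) and
\(\mathcal D(f_u)\le\mu_0/\sqrt2+\sigma\mu_1/2\). Both are at most
\(\beta=(3+10\kappa)/\omega\). We apply the standard entropy method to
\(f=\pm f_u/\beta\). For \(0\le\lambda\le1\), integration over \(A_e\) alone
gives
\[
\operatorname{Ent}_e(\ee^{\lambda f})
\le\operatorname{Cov}_e(\lambda f,\ee^{\lambda f})
=s_e^2\,\nabla_e(\lambda f)\,\nabla_e(\ee^{\lambda f})
\le3\lambda^2s_e^2(\nabla_ef)^2\,\E_e\ee^{\lambda f}.
\]
The first step is Jensen's inequality, and the last uses
\(|\nabla_ef|\le1\). Subadditivity of entropy \citep[Theorem~4.10]{BLM13} yields
\(\operatorname{Ent}(\ee^{\lambda f})\le3\lambda^2\E\ee^{\lambda f}\). Thus
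\(\lambda^{-1}\log\E\ee^{\lambda f}\) has derivative at most \(3\), and
\(\log\E\ee^{f-\E f}\le3\). Hence
\[
\PP\{|f_u-\E f_u|>\beta(3+s)\}\le2\ee^{-s}\qquad(s\ge0).
\]
The unit sphere of \(U_\star\) has a \(1/4\)-net with at most \(9^k\) points,
and the norm of a symmetric matrix is at most twice the largest absolute value
of its quadratic form on such a net. Since \(3+\log2+k\log9\le6k\), with
probability at least \(1-\delta\),
\[
\norm{U_\star^\top\{h(\widetilde A)-\E h(\widetilde A)\}U_\star}
\le2\beta\{6k+\log(1/\delta)\}.
\]
Add \eqref{eq:bias} and use
\(6+20\kappa+\frac{43}6\kappa(1+\kappa)\le14(1+\kappa)^2\). This proves
Proposition~\ref{prop:transfer}.\hfill\(\square\)

\section{Details for the minimax lower bound}\label{app:minimax}

We use the following case of \citet[Theorem~3.1]{BCSvH24}. Let \(R\) be a
symmetric \(N\times N\) matrix with zero diagonal and independent uniform signs
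above it, and fix \(\vartheta>1\). Then \(\lambda_1(R)/\sqrt{N-1}\to2\). The
largest eigenvalue of \(\vartheta uu^\top+R/\sqrt{N-1}\) tends to
\(\vartheta+1/\vartheta\), and the squared inner product of its unit eigenvector
with \(u\) tends to \(1-\vartheta^{-2}\). These limits hold in probability,
uniformly over unit vectors \(u\).

\subsection{The prior}

Fix \(\vartheta\in(\gamma,1/r)\). Draw a unit vector \(u\in\R^N\) and a symmetric
sign matrix \(Y\) with zero diagonal, with joint density proportional to
\(\exp(\vartheta\sqrt N\,u^\top Yu/2)\) relative to the uniform measures. Given
\(u\), the entries \(Y_{ij}\), \(i<j\), are independent with means
\(\tanh t_{ij}\), where \(t_{ij}=\vartheta\sqrt Nu_iu_j\).

The marginal density of \(u\) is proportional to \(\prod_{i<j}\cosh t_{ij}\).
From \(t^2/2-t^4/12\le\log\cosh t\le t^2/2\), we get
\[
0\le\frac{\vartheta^2N}4-\sum_{i<j}\log\cosh t_{ij}
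\le\frac{\vartheta^2N\norm u_4^4}4+\frac{\vartheta^4N^2\norm u_4^8}{24}.
\]
Under the uniform measure \(\E\norm u_4^4=3/(N+2)\), so \(N\norm u_4^4\le6\) with
probability at least \(1/2\). The normalised density of \(u\) is therefore
bounded by a constant depending only on \(\vartheta\). Call \(u\)
\emph{regular} if \(\sqrt N\norm u_\infty\le\log N\) and
\(|\1^\top u|\le\log N\). By concentration on the sphere, \(u\) is regular with
probability tending to one.

Let \(A\) be the disjoint union of the graph \((\1\1^\top-I+Y)/2\) and \(k-2\)
cliques of size \(N\). Given \(u\), its edges are independent and
\(v(P)\le N/4\). For regular \(u\), the bound \(|\tanh t-t|\le|t|^3/3\) gives
\(\norm{\E(Y\mid u)-\vartheta\sqrt Nuu^\top}=o(1)\). So \(P\) is within \(O(1)\)
of a positive semidefinite matrix of rank \(k\), whose range is spanned by
\(u\) and the \(k-1\) block indicators. Since \(u\) is nearly orthogonal to
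these indicators, the smallest nonzero eigenvalue of that matrix is
\((1+o(1))\vartheta\sigma\). Hence \(P\in\mathcal P\) for large \(N\), and
\(U_\star\) is within \(o(1)\) of that range.

Given an estimator \(\widehat V\), choose a unit vector \(w=w(Y)\in\widehat V\)
orthogonal to the \(k-1\) block indicators. For regular \(u\),
\begin{equation}\label{eq:reduce}
\dgr(U_\star,\widehat V)^2\ge1-\ip wu^2-o(1).
\end{equation}

\subsection{The posterior}

Given a regular \(u\), couple \(Y\) entrywise with \(R\) so that
\(\PP(Y_{ij}\ne R_{ij}\mid u)=|\tanh t_{ij}|/2\). The row variances of \(Y-R\)
are \(O(\sqrt N\log^2N)\). Matrix Bernstein \citep{T12} then gives
\(Y/\sqrt N=\vartheta uu^\top+R/\sqrt{N-1}+o_{\PP}(1)\). Let
\(\phi_1,\dots,\phi_N\) be an ordered orthonormal eigenbasis of \(Y\), and put
\(\zeta_j=\ip{\phi_j}u\). The quoted limits, interlacing and the Davis--Kahan
inequality give
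\[
\zeta_1^2\to1-\vartheta^{-2},\qquad
\Lambda:=\tfrac12\vartheta\sqrt N\,g_1(Y)\to\infty\qquad\text{in probability}.
\]
Given \(Y\), the vector \(\zeta\) has density proportional to
\(\exp\{\frac12\vartheta\sqrt N\sum_j\lambda_j(Y)\zeta_j^2\}\) on the sphere.
Its coordinates are uncorrelated, by symmetry under sign changes.

Fix \(j\ge2\), condition also on the coordinates other than \(1\) and \(j\),
and write \((\zeta_1,\zeta_j)=s(\cos\varphi,\sin\varphi)\). The density of
\(\varphi\) is proportional to \(\exp(-K\sin^2\varphi)\) for some
\(K\ge\Lambda s^2\). The mean of \(K\sin^2\varphi\) is continuous in \(K\ge0\)
and tends to \(1/2\) as \(K\to\infty\), so it is bounded by an absolute constant
\(C\). Hence \(\E(\zeta_j^2\mid Y)\le C/\Lambda\), and
\[
\E\Bigl[\Bigl(\sum_{j\ge2}\ip w{\phi_j}\zeta_j\Bigr)^2\Bigm|Y\Bigr]\le C/\Lambda .
\]
Therefore \(|\ip wu|\le|\zeta_1|+o_{\PP}(1)\), uniformly over estimators. By
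\eqref{eq:reduce}, \(\dgr(U_\star,\widehat V)\ge1/\vartheta-o_{\PP}(1)\). Since
\(1/\vartheta>r\), the coverage averaged over regular \(u\) tends to zero,
uniformly over estimators. This average is at least the infimum over
\(\mathcal P\), which proves Theorem~\ref{thm:minimax}.\hfill\(\square\)

\end{document}
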